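# The Exact Smoothness Needed for Discrepancy Bounds on the Generalization Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

The squared error of a function learned from noisy samples can be bounded by the squared error at the sampling points plus a term involving their discrepancy. Hofinger and Pillichshammer proved such a bound for the Sobolev spaces $H^s$ with $s\ge d$. It is linear in the $L_2$-discrepancy and holds for every density on $[0,1]^d$.

We determine, for all $d$ and all $s>d/2$, which powers of the discrepancy can occur in a bound valid for all densities and all point sets. In particular, the linear bound holds if and only if $s\ge\max\{3d/4,\ (5d-2)/6,\ d-3/2\}$, except in dimensions 4 and 7, where the inequality must be strict. The lower bounds apply to every learning method, even with exact data. The upper bounds replace the squared error by a pointwise comparable function of higher mixed smoothness. For a density bounded above and away from zero, the best power is $4s/(3d)$.

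*Key words:* Learning theory, Koksma-Hlawka inequality, Discrepancy, Sobolev spaces, Lower bounds.
*2020 MSC:* 41A25, 11K38, 46E35, 68Q32

## 1 Introduction

Suppose that a real function $f$ on $\Omega=[0,1]^d$ is observed with noise at points $\omega=(x_1,\dots,x_N)$ in $[0,1)^d$, where repetitions are allowed. An approximation $f^\delta_\omega$ is built from the data, and its error is measured with respect to a probability density $\rho$. We ask what the discrepancy between $\omega$ and $\rho$ can guarantee about this error.

We use the norms
$$\|h\|_\rho^2=\int_\Omega h^2\rho\,\mathrm dx,\qquad \|h\|_\omega^2=\frac1N\sum_{i=1}^Nh(x_i)^2 .$$
The space $H^s(\mathbb R^d)$ carries the usual Fourier norm, and $H^s(\Omega)$ consists of the restrictions to $\Omega$. We always assume
$$\alpha:=s-d/2>0,$$
so that point values are defined. The $L_2$-discrepancy of two probability measures is given by
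$$D(\mu,\nu)^2=\sum_{\mathfrak u\subseteq\{1,\dots,d\}}\int_{[0,1]^{|\mathfrak u|}}\big((\mu-\nu)([0,(t_{\mathfrak u},1)))\big)^2\,\mathrm dt_{\mathfrak u},$$
where $(t_{\mathfrak u},1)$ has the entry 1 outside $\mathfrak u$. We identify $\rho$ with $\rho\,\mathrm dx$ and $\omega$ with its empirical measure. Note that $D\le 2^{d/2}$.

Hofinger and Pillichshammer [1] consider methods for which $h=f-f_\omega^\delta$ satisfies
$$\|h\|^2_\omega\le C_1\delta^2,\qquad \|h\|_{H^s(\Omega)}\le C_2,\tag{1}$$
where $\delta$ is the noise level. They verify (1) for Tikhonov regularization and for a greedy algorithm. The remaining step of their analysis is an inequality of the following kind.

**Definition 1** *An exponent $\theta>0$ is admissible for $(s,d)$ if there is a constant $C$ such that*
$$\|h\|_\rho^2\le C\|h\|_\omega^2+C\,D(\rho,\omega)^\theta\,\|h\|^2_{H^s(\Omega)}\tag{2}$$
*for all densities $\rho$, all point sets $\omega$ and all $h\in H^s(\Omega)$.*

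Under (1), an admissible exponent gives a squared error of order at most $\delta^2+D(\rho,\omega)^\theta$. By [1, Theorem 8], the exponent 1 is admissible for $s\ge d$. The proof applies a Koksma-Hlawka inequality to $h^2$, and [1, Remark 7] notes that the variation of $h^2$ cannot be controlled for any smaller $s$.

Our main results, Theorems 6 and 8, describe all admissible exponents. Put
$$d_\alpha=d+(\alpha-1)_++(\alpha-2)_+,\qquad \theta_*=\frac{4\alpha}{d_\alpha}.$$
Then $\theta>0$ is admissible if and only if
$$\theta\le\min\{1,\theta_*\},\qquad\text{and moreover }\theta<\theta_*\text{ if }\alpha\in\{1,2\}.\tag{3}$$
The linear bound of [1] therefore holds in exactly the following cases.

| $d$ | 1, 2, 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|
| $s$ | $\ge 3d/4$ | $>3$ | $\ge 23/6$ | $\ge 14/3$ | $>11/2$ | $\ge d-3/2$ |

**Remark 2** The factor in front of $\|h\|_\omega^2$ can be taken arbitrarily close to 1. Conversely, when (3) is violated, (2) fails for one fixed density and for functions vanishing on $\omega$. For $\theta=1$ this density can be chosen infinitely differentiable. The range $s<d$ is accessible because we integrate a function $g$ with $|g-h^2|\le\tau h^2$ in place of $h^2$. The cost of constructing $g$ depends on how the zero set of $h$ lies relative to the coordinate axes, which accounts for the three regimes.

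Discrepancy bounds for learning were also obtained by Cervellera and Muselli [2] and, for deep networks, by Mishra and Rusch [3]. They rest on the variation of the loss, or of a version in which the outer loss function is smoothed. Koksma-Hlawka inequalities for non-uniform measures are given in [4,5]. Temlyakov [6] bounds the absolute error $|\|h\|_\rho^2-\|h\|_\omega^2|$ on classes that are stable under multiplication, and shows that this problem is at least as hard as integration. Quadrature for integrands of lower smoothness than assumed is studied in [7]. Smoothing $h$ first and using the standard estimate $\|h^2\|_{H^d}\le C\|h\|_\infty\|h\|_{H^d}$ gives (2) for $s<d$ with exponent $4\alpha/(d+2\alpha)$. This is always smaller than $\min\{1,\theta_*\}$.

Sampling inequalities [8,9] measure the quality of $\omega$ by the size of its holes. For a general density, small discrepancy does not exclude large holes. For a positive density it does, by the argument of [10], and we use this in Section 4. We know of no earlier proof of the linear bound for all densities with any $s<d$, nor of matching lower bounds.

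Section 2 constructs the function $g$. Section 3 proves that (3) is sufficient and necessary. Section 4 treats densities bounded above and below, and the star discrepancy. Section 5 lists some questions left open.

## 2 A Smoother Substitute for the Squared Error

In this section $|x|$ is the maximum norm of a vector and $|a|$ is the order of a multi-index. We write $\partial_{\mathfrak u}=\prod_{k\in\mathfrak u}\partial_k$ and
$$\|g\|_{\rm mix}^2=\sum_{\mathfrak u\subseteq\{1,\dots,d\}}\|\partial_{\mathfrak u}g\|^2_{L_2(\mathbb R^d)} .$$
The same norm over a set $V$ is denoted by $\|g\|_{{\rm mix},V}$. For smooth $g$, the Koksma-Hlawka inequality in [1, Proposition 3], which comes from [4], reads
$$\Big|\int_\Omega g\rho\,\mathrm dx-\frac1N\sum_{i}g(x_i)\Big|\le D(\rho,\omega)\Big(\sum_{\mathfrak u}\int|\partial_{\mathfrak u}g(t_{\mathfrak u},1)|^2\mathrm dt_{\mathfrak u}\Big)^{1/2}\le C_d\,D(\rho,\omega)\|g\|_{\rm mix}.\tag{4}$$
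The last step is the one-dimensional trace inequality in each variable outside $\mathfrak u$.

We first record a standard summation principle.

**Lemma 3** *If finitely many functions on $\mathbb R^k$ satisfy $\|F_n\|_{H^{r\pm1}}\le2^{\pm n}b_n$, then $\|\sum_nF_n\|_{H^r}^2\le3\sum_nb_n^2$.*

**PROOF.** For $n\le m$ we have $|\langle F_n,F_m\rangle_{H^r}|\le\|F_n\|_{H^{r+1}}\|F_m\|_{H^{r-1}}\le2^{n-m}b_nb_m$. Now use $2b_nb_m\le b_n^2+b_m^2$ and sum. □

The next lemma treats a function whose zero set is transversal to two coordinate directions. Its square is replaced by a weighted area of the curved triangle enclosed by the zero set and the two coordinate lines through the given point. This is d'Alembert's solution of $\partial_1\partial_2G=W$ with zero Cauchy data. The point is that $\partial_1\partial_2G$ does not change when the zero set is perturbed.

**Lemma 4** *Let $d\ge3$ and $V=[-4d,4d]^d$. Write $X=(p,q,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, and let $L(X)=p+q+c\cdot z$ with $|c|\le1$. Let $f_0,\dots,f_m\in C^\infty(\mathbb R^d)$ be equal to $L$ outside $V$. Assume that, for some $\lambda\le1/3$ and $e_n\in L_2(\mathbb R^{d-1})$,*
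$$|\partial^a(f_n-L)|\le\lambda2^{n(|a|-1)},\qquad 1\le|a|\le d+1,\quad n\le m,\tag{5}$$
$$|\partial^a(f_{n+1}-f_n)(p,q,z)|\le2^{n|a|}e_n(q,z),\qquad |a|\le d-1,\quad n<m.\tag{6}$$
*Then there is $G\in C^\infty(\mathbb R^d)$ with*
$$|G-f_m^2|\le C_d\lambda f_m^2,\qquad \|G-f_0^2\|^2_{{\rm mix},V}\le C_d\sum_{n<m}4^{n(d-2)}\|e_n\|_2^2 .$$

**PROOF.** All constants in this proof depend only on $d$. For $t\in[n,n+1]$ put $f_t=f_n+(t-n)(f_{n+1}-f_n)$. Both $\partial_pf_t$ and $\partial_qf_t$ lie in $[1-\lambda,1+\lambda]$. Hence the zero set of $f_t$ is a smooth graph $p=\xi_t(q,z)$, and also a smooth graph $q=\eta_t(p,z)$, with $1/2\le|\partial_p\eta_t|\le2$.

Let $W=\partial_p\partial_q(f_0^2)$. By (5), $|W-2|\le C\lambda$, and the derivatives of $W$ up to order $d-1$ are bounded. Define
$$G_t(p,q,z)=\int_{\eta_t(p,z)}^q\int_{\xi_t(v,z)}^pW(u,v,z)\,\mathrm du\,\mathrm dv,\qquad G=G_m .$$
Since $f_0^2$ and its gradient vanish on the zero set of $f_0$, integration gives $G_0=f_0^2$.

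The two integrals have the same orientation. Their domain lies between two right isosceles triangles with corner $(p,q)$ and legs $|f_t(X)|/(1\pm\lambda)$. Therefore $|G_t-f_t^2|\le C\lambda f_t^2$, which is the first assertion.

For the second, fix $t\in(n,n+1)$ and denote the derivative in $t$ by a dot. The inner integral vanishes at $v=\eta_t(p,z)$, and $\dot\xi_t=-\dot f_t/\partial_pf_t$. Thus
$$\dot G_t=\int_{\eta_t(p,z)}^qw_t(v,z)\,\mathrm dv,\qquad w_t(v,z)=\frac{W\,(f_{n+1}-f_n)}{\partial_pf_t}\big(\xi_t(v,z),v,z\big).$$
It follows that
$$\partial_q\dot G_t=w_t(q,z),\qquad \partial_p\dot G_t=-w_t(\eta_t,z)\,\partial_p\eta_t,\qquad\partial_p\partial_q\dot G_t=0 .$$

By (5), the function $2^nf_t(2^{-n}\cdot)$ has bounded derivatives of orders $1,\dots,d+1$. Implicit differentiation gives $|\partial^a\xi_t|+|\partial^a\eta_t|\le C2^{n(|a|-1)}$ for these orders. By (6) and the chain rule,
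$$|\partial^aw_t|\le C2^{n|a|}e_n\qquad(|a|\le d-1).$$
Also $w_t(v,z)=0$ for $|v|>4d$. Consequently, for $P\in\{1,\partial_p,\partial_q\}$ and $|a|\le d-1$,
$$|\partial_z^aP\dot G_t|\le C2^{n|a|}\Big(e_n(q,z)+e_n(\eta_t(p,z),z)+\int_{-4d}^{4d}e_n(v,z)\,\mathrm dv\Big).$$
The bracket has norm at most $C\|e_n\|_2$ in $L_2([-4d,4d]^2\times\mathbb R^{d-2})$. For its middle term this follows by substituting $v=\eta_t(p,z)$ for $p$.

Integration in $t$ shows that $\partial_z^aP(G_{n+1}-G_n)$ has norm at most $C2^{n|a|}\|e_n\|_2$ in the same space. Apply Lemma 3 in the variable $z$, with $r=d-2$, and integrate over $(p,q)$. This bounds $\partial_{\mathfrak u}(G_m-G_0)$ whenever $\mathfrak u$ does not contain both 1 and 2. The remaining mixed derivatives vanish. □

For $0<\beta<1$ let $\|h\|_{C^\beta}$ be the usual Hölder norm. For $1<\beta\le2$ put
$$\|h\|_{C^\beta}=\|h\|_\infty+\|\nabla h\|_\infty+\sup_{x\ne y}\frac{|\nabla h(x)-\nabla h(y)|}{|x-y|^{\beta-1}} .$$

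**Proposition 5** *Let either $0<\beta<1$ and $t_\beta=d-\beta$, or $d\ge3$, $1<\beta\le2$ and $t_\beta=d-(1+\beta)/2$. Let $0<\tau<1$. For every real $h\in L_2(\mathbb R^d)$ with compactly supported Fourier transform there is a smooth $g$ with*
$$|g-h^2|\le\tau h^2,\qquad\|g\|_{\rm mix}\le C(d,\beta,\tau)\,\|h\|_{C^\beta}\|h\|_{H^{t_\beta}} .$$

The proof starts from the telescoping sum of Bony and Meyer [11,12]. The sum is stopped at a scale determined by the local size of $h$ and its derivatives, in the spirit of Fefferman and Phong [13]. A classical model for replacing a function by a comparable smoother one is the regularized distance [14, Chapter VI].

**PROOF.** We may assume $\|h\|_{C^\beta}=1$. We shall choose $A$ large and then $B$ much larger, both depending only on $d,\beta,\tau$. Constants $C$ are independent of $A$ and $B$. The constants implied by $\lesssim$ may depend on them.

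*Step 1: dyadic decomposition.* Take a real even Schwartz function $\phi$ whose Fourier transform is 1 for $|\xi|\le1$ and 0 for $|\xi|\ge2$. For $j\ge0$ put
$$\varepsilon_j=2^{-j},\qquad h_j=h*\varepsilon_j^{-d}\phi(\cdot/\varepsilon_j),\qquad \Delta_j=h_{j+1}-h_j .$$
Fix $J\ge1$ with $h_J=h$. The moments of $\phi$ of positive order vanish, so Taylor's formula gives
$$|\partial^a(h-h_j)|\le C\varepsilon_j^{\beta-|a|}\quad(|a|<\beta),\qquad|\partial^ah_j|\le C\varepsilon_j^{\beta-|a|}\quad(\beta\le|a|\le d+1).\tag{7}$$

Let $\mathcal R_j$ be the set of dyadic cubes of side $\varepsilon_j$. For $R\in\mathcal R_j$ put
$$c_R=\max_{|a|\le d}\ \varepsilon_j^{|a|}\sup_R|\partial^a\Delta_j| .$$
The rescaled Sobolev embedding on each $R$ and Plancherel's theorem give $\sum_{R\in\mathcal R_j}c_R^2\le C\varepsilon_j^{-d}\|\Delta_j\|_2^2$. Hence
$$\sum_jS_j\le C\|h\|^2_{H^{t_\beta}},\qquad\text{where } S_j:=\varepsilon_j^{d-2t_\beta}\sum_{R\in\mathcal R_j}c_R^2 .\tag{8}$$

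*Step 2: stopping.* Take a smooth $0\le\zeta\le1$ which is 1 on $[-1,1]$ and 0 outside $[-2^{\beta/2},2^{\beta/2}]$. Put $\zeta_j=\zeta(h_j/(A\varepsilon_j^\beta))$. For large $A$, (7) shows that $\zeta_0\equiv1$, that $\zeta_{j-1}=1$ on $\operatorname{supp}\zeta_j$, and that
$$|h|\le3A\varepsilon_j^\beta\ \text{ on }\operatorname{supp}\zeta_j,\qquad|h_j^2-h^2|\le\tau h^2\ \text{ where }\zeta_j<1.\tag{9}$$

If $\beta<1$, put $\Theta_j\equiv1$. If $\beta>1$, let $\gamma(x)$ be the *second* largest of the numbers $|\partial_1h(x)|,\dots,|\partial_dh(x)|$. Then $|\gamma(x)-\gamma(y)|\le|x-y|^{\beta-1}$. Let $\Theta_j$ be the indicator function of $\{\gamma\le B\varepsilon_j^{\beta-1}\}$, convolved with a standard nonnegative mollifier of radius $\varepsilon_j$. Then $|\partial^a\Theta_j|\le C\varepsilon_j^{-|a|}$ for $|a|\le d$, and
$$\Theta_j=1\ \text{ where }\gamma\le(B-1)\varepsilon_j^{\beta-1},\qquad\gamma\le(B+1)\varepsilon_j^{\beta-1}\ \text{ on }\operatorname{supp}\Theta_j .\tag{10}$$
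For large $B$ it follows that $\Theta_0\equiv1$ and that $\Theta_{j-1}=1$ on $\operatorname{supp}\Theta_j$.

Set $\chi_j=\zeta_j\Theta_j$, $\psi_j=\chi_{j-1}-\chi_j\ge0$ and $T_j=\chi_j\Delta_j(h_j+h_{j+1})$. Summation by parts gives
$$g_1:=h_0^2+\sum_{j=0}^{J-1}T_j=\sum_{j=1}^{J-1}\psi_jh_j^2+\chi_{J-1}h^2 .\tag{11}$$
The weights on the right are nonnegative and add up to 1. Also $\|h_0^2\|_{H^d}\le C\|h\|_2$.

Suppose that $\beta<1$. Then $\psi_j>0$ implies $\zeta_j<1$, so $|g_1-h^2|\le\tau h^2$ by (9). By (7), (9) and the product rule, $\|T_j\|_{H^k}\lesssim\varepsilon_j^{\beta-k}\|\Delta_j\|_2$ for $k=d\pm1$. Lemma 3 yields $\|g_1\|_{H^d}\lesssim\|h\|_{H^{d-\beta}}$, and we take $g=g_1$.

From now on $\beta>1$, so that $d-2t_\beta=\beta+1-d$.

*Step 3: the mixed norm of $g_1$.* Let $x\in R\cap\operatorname{supp}\chi_j$ with $R\in\mathcal R_j$, and choose $k$ with $|\partial_kh(x)|=|\nabla h(x)|$. For $i=j,j+1$, the estimates (7), (9) and (10) give
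$$|\partial_{\mathfrak v}h_i(x)|\lesssim\varepsilon_j^{\beta-|\mathfrak v|}\quad(\mathfrak v\neq\{k\}),\qquad|\partial_kh_i(x)|\lesssim\varepsilon_j^{\beta-1}+|\nabla h(x)| .$$
In $\partial_{\mathfrak u}T_j$ each variable is differentiated at most once. So each term produced by the product and chain rules contains at most one factor $\partial_kh_i$, and
$$|\partial_{\mathfrak u}T_j(x)|\lesssim c_R\big(\varepsilon_j^{\beta-d}+\varepsilon_j^{1-d}|\nabla h(x)|\big).$$

Call $R\in\mathcal R_j$ *steep* if $\sup_R|\nabla h|\ge2\varepsilon_j^{\beta-1}$. We obtain $|\partial_{\mathfrak u}T_j|\lesssim\Gamma_j+\Phi_j$, where
$$\Gamma_j=\varepsilon_j^{\beta-d}\sum_{R\in\mathcal R_j}c_R\mathbf 1_R,\qquad\Phi_j=\varepsilon_j^{1-d}\,|\nabla h|\,\mathbf 1_{\{|h|\le3A\varepsilon_j^\beta\}}\sum_{R\in\mathcal R_j\text{ steep}}c_R\mathbf 1_R .$$
Since $\|\Gamma_j\|_2^2=\varepsilon_j^{\beta-1}S_j$, we have $\sum_j\|\Gamma_j\|_2\lesssim\|h\|_{H^{t_\beta}}$.

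The zero set of the analytic function $h\not\equiv0$ has measure zero. Elsewhere, the sum of $(|h|/\varepsilon_j^\beta)^{1/2}$ over all $j$ with $|h|\le3A\varepsilon_j^\beta$ is a bounded geometric sum. By the Cauchy-Schwarz inequality,
$$\Big(\sum_j\Phi_j\Big)^2\lesssim\sum_j\Phi_j^2\,\big(\varepsilon_j^\beta/|h|\big)^{1/2}.$$
On a steep cube there is one index $k$ such that $\partial_kh$ has constant sign and $|\nabla h|^2\le|\nabla h|\le2|\partial_kh|$ throughout the cube. Substituting $y=h$ on the lines in direction $k$ gives
$$\int_{R\cap\{|h|\le3A\varepsilon_j^\beta\}}|\nabla h|^2\Big(\frac{\varepsilon_j^\beta}{|h|}\Big)^{1/2}\mathrm dx\le2\varepsilon_j^{d-1}\int_{|y|\le3A\varepsilon_j^\beta}\Big(\frac{\varepsilon_j^\beta}{|y|}\Big)^{1/2}\mathrm dy\lesssim\varepsilon_j^{d-1+\beta}.$$
Hence $\|\sum_j\Phi_j\|_2^2\lesssim\sum_jS_j$. By (8) we conclude that $\|g_1\|_{\rm mix}\lesssim\|h\|_{H^{t_\beta}}$.

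*Step 4: local corrections.* The function $g_1$ need not be close to $h^2$ where the sum was stopped by $\Theta_j$. We repair it there by Lemma 4.

Let $\varphi((x-y)/\varepsilon_j)$, $y\in\varepsilon_j\mathbb Z^d$, be a smooth partition of unity, with $\varphi\ge0$ fixed and supported in $[-1,1]^d$. For $1\le j<J$ put $\Psi_{j,y}=\psi_j\,\varphi((\cdot-y)/\varepsilon_j)$. Call $(j,y)$ *active* if there is a point $x^0$ with $\Psi_{j,y}(x^0)>0$ and $\zeta_j(x^0)=1$. For the other pairs, (9) gives $|h_j^2-h^2|\le\tau h^2$ wherever $\Psi_{j,y}>0$.

Fix an active pair and such a point $x^0$, and write $\varepsilon=\varepsilon_j$. Then $\Theta_j(x^0)<1$ and $\Theta_{j-1}(x^0)>0$. For large $B$, (10) implies
$$\tfrac12B\varepsilon^{\beta-1}\le\gamma\le3B\varepsilon^{\beta-1}\qquad\text{on }Q_{j,y}:=x^0+[-5d\varepsilon,5d\varepsilon]^d .\tag{12}$$
As $\beta>1$, a given point can satisfy (12) for only boundedly many $j$. Therefore the cubes $Q_{j,y}$ of all active pairs have bounded overlap.

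After permuting and reflecting the coordinates, we have
$$1\ge\gamma_1:=\partial_1h(x^0)\ge\gamma_2:=\partial_2h(x^0)=\gamma(x^0)\ge|\partial_kh(x^0)|\qquad(k\ge3).$$
Introduce variables $X$ and functions $H_n$, $n\ge-1$, by
$$x=x^0+\varepsilon\Big(\frac{\gamma_2}{\gamma_1}X_1,X_2,\dots,X_d\Big),\qquad H_n(X)=\frac{h_{j+n}(x)}{\varepsilon\gamma_2}.$$
Then $\nabla h(x^0)\cdot(x-x^0)=\varepsilon\gamma_2L(X)$, with $L$ as in Lemma 4. From (7), (9), (12) and the Hölder continuity of $\nabla h$ we get, on $V$,
$$|H_n-L|\le CA/B,\qquad|\partial^a(H_n-L)|\le CB^{-1}2^{n(|a|-1)}\quad(1\le|a|\le d+1).\tag{13}$$

On $\operatorname{supp}\Psi_{j,y}$ we have $|x-x^0|\le2\varepsilon$ and $|h|\le12A\varepsilon^\beta$. Thus $|X_k|\le2$ for $k\ge2$, and Taylor's formula gives $|L(X)|\le CA/B\le1$. In the new variables this support therefore lies in $U=[-3d,3d]^d$. The $X$-derivatives of $\Psi_{j,y}$ up to order $d$ are $\lesssim1$. For the factors $\zeta_{j-1}$ and $\zeta_j$ this follows from (12) and (13) with $n=-1,0$, and for the other factors it is immediate.

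Take a fixed smooth cutoff $\kappa_0$ which is 1 on $U$ and supported in $V$. Put $f_n=L+\kappa_0(H_n-L)$ for $0\le n\le J-j$. Then (5) holds with $\lambda=CA/B$. Condition (6) holds with
$$e_n(X_2,\dots,X_d)^2=\frac C{(\varepsilon\gamma_2)^2}\sum_{R\in\mathcal R_{j+n},\ R\subset Q_{j,y}}c_R^2\,\mathbf 1_{R'}(x_2,\dots,x_d),$$
where $R'$ is the projection of $R$ onto the last $d-1$ coordinates. In the variables $X$ it has measure $2^{-n(d-1)}$.

Let $G$ be the function from Lemma 4, and define
$$E_{j,y}=(\varepsilon\gamma_2)^2\,\Psi_{j,y}\,(G-f_0^2),\qquad g=g_1+\sum_{(j,y)\text{ active}}E_{j,y}.$$
Adding $E_{j,y}$ replaces $\Psi_{j,y}h_j^2$ in (11) by $\Psi_{j,y}(\varepsilon\gamma_2)^2G$. If $B/A$ is large enough, then $|(\varepsilon\gamma_2)^2G-h^2|\le\tau h^2$ on $\operatorname{supp}\Psi_{j,y}$. So $g$ is at every point a convex combination of numbers within $\tau h^2$ of $h^2$.

*Step 5: the mixed norm of the corrections.* All scaling factors in the change of variables are at most 1, and their product is $\varepsilon^d\gamma_2/\gamma_1$. Passing from $X$ to $x$ thus multiplies the squared mixed norm by at most $\gamma_1/(\varepsilon^d\gamma_2)$. Lemma 4 gives
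$$\|E_{j,y}\|_{\rm mix}^2\lesssim\gamma_1\gamma_2\,\varepsilon^{2-d}\sum_{n\ge0}2^{n(d-3)}\sum_{R\in\mathcal R_{j+n},\ R\subset Q_{j,y}}c_R^2 .$$
Here $\gamma_1\gamma_2\lesssim\varepsilon^{\beta-1}$, and $d-3\le d-1-\beta$ because $\beta\le2$. The coefficient of $c_R^2$ is therefore $\lesssim\varepsilon_{j+n}^{\beta+1-d}$. Since $E_{j,y}$ is supported in $Q_{j,y}$, bounded overlap and (8) yield
$$\Big\|\sum E_{j,y}\Big\|_{\rm mix}^2\lesssim\sum\|E_{j,y}\|^2_{\rm mix}\lesssim\sum_iS_i\lesssim\|h\|^2_{H^{t_\beta}} .\qquad\square$$

## 3 Bounding the Generalization Error from Above and Below

We now combine Proposition 5 with (4).

**Theorem 6** *Let $s>d/2$, let $\theta>0$ satisfy (3), and let $\tau>0$. There is $C=C(s,d,\theta,\tau)$ such that*
$$\big|\,\|h\|_\rho^2-\|h\|_\omega^2\,\big|\le\tau\|h\|_\omega^2+C\,D(\rho,\omega)^\theta\|h\|^2_{H^s(\Omega)}$$
*for all densities $\rho$, all point sets $\omega$ and all $h\in H^s(\Omega)$. In particular, $\theta$ is admissible.*

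**PROOF.** Write $D=D(\rho,\omega)$. Since $D$ is bounded, the assertion for one exponent implies it for all smaller ones.

Assume first that $\alpha<1$, or that $d\ge3$ and $\alpha\notin\{1,2\}$. Put $\beta=\min\{\alpha,2\}$. Then $H^s(\mathbb R^d)$ embeds into $C^\beta$. In each of the ranges $\alpha<1$, $1<\alpha<2$ and $\alpha>2$ one has
$$t_\beta-s=d_\alpha/2-2\alpha .$$
Let $\|h\|_{H^s(\Omega)}=1$, and extend $h$ to $\mathbb R^d$ with norm at most 2. For any $J\ge0$ define $h_J$ as in Step 1 above, and put $\varepsilon=2^{-J}$. Taking Fourier transforms, we find
$$\|h-h_J\|_\infty\lesssim\varepsilon^\alpha,\qquad\|h_J\|_{C^\beta}\lesssim\|h_J\|_{H^s}\lesssim1,\qquad\|h_J\|_{H^{t_\beta}}\lesssim\varepsilon^{-(d_\alpha/2-2\alpha)_+}.$$

Apply Proposition 5 to $h_J$ with a small parameter $\tau'$, and insert the resulting $g$ into (4). This gives
$$(1-\tau')\|h_J\|_\rho^2\le(1+\tau')\|h_J\|^2_\omega+CD\,\varepsilon^{-(d_\alpha/2-2\alpha)_+},$$
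and the same inequality with $\rho$ and $\omega$ interchanged. We return to $h$ by means of $(a+b)^2\le(1+\tau')a^2+(1+1/\tau')b^2$. For small enough $\tau'$ the result is
$$\big|\,\|h\|_\rho^2-\|h\|_\omega^2\,\big|\le\tau\|h\|_\omega^2+C\varepsilon^{2\alpha}+CD\,\varepsilon^{-(d_\alpha/2-2\alpha)_+}.$$
If $\theta_*\ge1$, let $J\to\infty$. Otherwise choose $\varepsilon\asymp D^{2/d_\alpha}$. In both cases we obtain the exponent $\min\{1,\theta_*\}$.

If $d\le2$ and $\alpha\ge1$, use the embedding into $H^{3d/4}$, where the exponent 1 has just been obtained. If $d\ge3$ and $\alpha\in\{1,2\}$, lower $s$ slightly. This preserves the strict inequality $\theta<\theta_*$. □

The lower bounds use measures on the vertices of boxes. Let $I_1,\dots,I_n$ be disjoint closed axis-parallel boxes in $(0,1)^d$. Label each vertex by $\sigma\in\{\pm1\}^d$, where $\sigma_k=1$ denotes the upper endpoint in direction $k$. Let $\nu$ be the uniform distribution on all vertices with $\sigma_1\cdots\sigma_d=1$, and let $\mu$ be the uniform distribution on the others.

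The contribution of one box to $\mu-\nu$ is a tensor product of differences of two point masses. Hence $|(\mu-\nu)([0,t))|$ equals $2^{1-d}/n$ on the boxes, taken half-open, and vanishes elsewhere. In particular,
$$D(\mu,\nu)^2=4^{1-d}\,n^{-2}\sum_{i=1}^n|I_i| .\tag{14}$$

**Proposition 7** *Let $s>d/2$, with $d\ge2$ if $\alpha\ge2$, and let $Q\subset\Omega$ be an open axis-parallel cube. For all large $J$ and $\varepsilon=2^{-J}$ there are $h\in C_c^\infty(Q)$ and vertex measures $\mu,\nu$ in $Q$ such that*
$$\|h\|_{H^s}\le C,\qquad h=0\text{ on }\operatorname{supp}\nu,\qquad|h|=2\varepsilon^\alpha\text{ on }\operatorname{supp}\mu,$$
$$D(\mu,\nu)^2\le\begin{cases}C\varepsilon^{d_\alpha},&\alpha\notin\{1,2\},\\ C\varepsilon^{d_\alpha}J^{-1/2},&\alpha\in\{1,2\}.\end{cases}$$
*The constant $C$ does not depend on $J$.*

**PROOF.** We work in $(-4,4)^d$. Translating and dilating this cube onto $Q$ only changes constants. We shall arrange that
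$$h=\varepsilon^\alpha(\sigma_1-\sigma_2\cdots\sigma_d)\tag{15}$$
at each vertex with label $\sigma$, which gives the required values.

Let $\kappa\in C_c^\infty(-4,4)$ be 1 on $[-2,2]$, and put $K(x)=\prod_k\kappa(x_k)$ and $w(t)=t\kappa(t)$. For fixed $v\in C_c^\infty$ and $r\ge0$ we have $\|\varepsilon^\alpha v(\cdot/\varepsilon)\|_{H^r}\lesssim\varepsilon^{s-r}$. If $\alpha\in\{1,2\}$ and $p$ is a monomial of degree $\alpha$, put
$$Z_p(x)=J^{-1/2}\,p(x)\sum_{i=0}^{J-1}K(2^ix).$$
Then $Z_p=\sqrt J\,p$ for $|x|\le4\varepsilon$. Since $p(x)K(2^ix)=2^{-i\alpha}(pK)(2^ix)$, Lemma 3 gives $\|Z_p\|_{H^s}\lesssim1$.

*The case $\alpha<2$: one box.* Choose
$$(F,M)=\begin{cases}(\varepsilon^{\alpha-1}x_1K(x/\varepsilon),\ \varepsilon^{\alpha-1}),&\alpha<1,\\ (Z_{x_1},\ \sqrt J),&\alpha=1,\\ (x_1K(x),\ 1),&1<\alpha<2.\end{cases}$$
Then $\|F\|_{H^s}\lesssim1$, $F=Mx_1$ for $|x|\le\varepsilon$, and $\varepsilon^\alpha/M\le\varepsilon$. Take
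$$h=F-\varepsilon^\alpha\kappa(x_1/\varepsilon)\prod_{k\ge2}w(x_k/\varepsilon),\qquad I_1=[-\varepsilon^\alpha/M,\varepsilon^\alpha/M]\times[-\varepsilon,\varepsilon]^{d-1}.$$
The function $h$ has bounded norm and satisfies (15). By (14), $D(\mu,\nu)^2\asymp\varepsilon^{d-1+\alpha}/M$, which is the stated bound in all three subcases.

*The case $\alpha\ge2$: a stack of boxes across a parabola.* Choose
$$(F,M,r)=\begin{cases}(x_1K(x)-Z_{x_2^2},\ \sqrt J,\ 3\varepsilon),&\alpha=2,\\ ((x_1-x_2^2)K(x),\ 1,\ 1/4),&\alpha>2.\end{cases}$$
Then $\|F\|_{H^s}\lesssim1$, and $F=x_1-Mx_2^2$ for $|x|\le r+\varepsilon$. For large $J$ we have $r\ge3\varepsilon$ and $Mr\le1/4$. Put
$$h=F-\varepsilon^\alpha\kappa\Big(\frac{x_1-Mr^2}\varepsilon\Big)\Big[\kappa\Big(\frac{x_2-r}\varepsilon\Big)-\kappa\Big(\frac{x_2+r}\varepsilon\Big)\Big]\prod_{k\ge3}w(x_k/\varepsilon).$$
The subtracted term consists of two rescaled bumps, so $\|h\|_{H^s}\lesssim1$.

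Let $n=\lfloor Mr\varepsilon^{1-\alpha}/2\rfloor$, which tends to infinity with $J$. For $1\le i\le n$ define $a_i\in[r,r+\varepsilon]$ by $Ma_i^2=Mr^2+3i\varepsilon^\alpha$, and let
$$I_i=[Ma_i^2-\varepsilon^\alpha,Ma_i^2+\varepsilon^\alpha]\times[-a_i,a_i]\times[-\varepsilon,\varepsilon]^{d-2}.$$
These boxes are disjoint, and on them $|x|\le r+\varepsilon$ and $|x_1-Mr^2|\le2\varepsilon$. At a vertex we have $F=\varepsilon^\alpha\sigma_1$, and the square bracket equals $\sigma_2$. Thus (15) holds. Finally, (14) gives
$$D(\mu,\nu)^2\asymp r\varepsilon^{\alpha+d-2}/n\asymp\varepsilon^{d-3+2\alpha}/M .\qquad\square$$

These examples can be placed inside a single density.

**Theorem 8** *Let $s>d/2$, and suppose that $\theta>0$ violates (3). Then there are a density $\rho$, point sets $\omega_k$ and smooth functions $h_k$ such that $\|h_k\|_{H^s(\Omega)}=1$, $h_k=0$ on $\omega_k$, and*
$$\frac{\|h_k\|_\rho^2}{D(\rho,\omega_k)^\theta}\to\infty .$$
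*In particular, $\theta$ is not admissible. If $\theta\ge1$, the density can be chosen in $C^\infty(\Omega)$.*

**PROOF.** Take disjoint open axis-parallel cubes $Q_1,Q_2,\dots$ in $\Omega$. We claim that there are $h_k\in C_c^\infty(Q_k)$ of norm 1 and finitely supported probability measures $\mu_k,\nu_k$ in $Q_k$ with
$$h_k=0\text{ on }\operatorname{supp}\nu_k,\qquad\int h_k^2\,\mathrm d\mu_k>4^kD(\mu_k,\nu_k)^\theta .\tag{16}$$

If $\theta>1$, take any normalized bump $h_k$, and let $\nu_k$ be a point mass at one of its zeros. Obtain $\mu_k$ by moving a small mass $m$ to a point where $h_k\ne0$. The two sides of the inequality are then of order $m$ and $m^\theta$.

If $\theta\le1$, then either $\theta>\theta_*$, or $\theta=\theta_*$ and $\alpha\in\{1,2\}$. In particular $\theta_*\le1$, which rules out the case $d=1$, $\alpha\ge2$. Proposition 7 with large $J$ gives (16) after normalizing $h$.

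Replace $\mu_k$ by a mollification $\rho_k\in C_c^\infty(Q_k)$. By dominated convergence, (16) persists if the mollifier is narrow enough. Let $\rho=\sum_kp_k\rho_k$, with positive weights of sum 1, and put
$$\nu_k'=\rho-p_k\rho_k+p_k\nu_k .$$
The function $h_k$ vanishes $\nu_k'$-almost everywhere, and $D(\rho,\nu'_k)=p_kD(\rho_k,\nu_k)>0$.

An independent sample $\omega$ of size $N$ from $\nu_k'$ satisfies $\mathbb E\,D(\nu_k',\omega)^2\le2^d/N$. Hence there is a point set $\omega_k$ on which $h_k$ vanishes and for which $D(\rho,\omega_k)\le2p_kD(\rho_k,\nu_k)$. It follows that
$$\frac{\|h_k\|_\rho^2}{D(\rho,\omega_k)^\theta}\ge2^{-\theta}4^kp_k^{1-\theta}.$$
For $\theta<1$ take $p_k=2^{-k}$. For $\theta\ge1$ any weights will do, and we let them decrease so fast that $\sum_kp_k\|\rho_k\|_{C^k}<\infty$. □

**Corollary 9** *Let $s>d/2$ and $s_d=\max\{3d/4,\ (5d-2)/6,\ d-3/2\}$. For $d\notin\{4,7\}$ the exponent 1 is admissible if and only if $s\ge s_d$. For $d\in\{4,7\}$ it is admissible if and only if $s>s_d$.*

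**PROOF.** We have $d_\alpha=\max\{d,\ d-1+\alpha,\ d-3+2\alpha\}$. So $4\alpha-d_\alpha$ is strictly increasing, and it vanishes at $\alpha=\max\{d/4,\ (d-1)/3,\ (d-3)/2\}$. This value equals 1 exactly for $d=4$, and 2 exactly for $d=7$. □

**Remark 10 (Discussion)** The lower bounds concern all learning methods. If $h$ vanishes on $\omega$, then $h$ and $-h$ produce the same exact data, so every method has error at least $\|h\|_\rho$ on one of them.

More quantitatively, let $\alpha\notin\{1,2\}$ and $\delta,D_0\in(0,1]$. Consider the smallest worst-case squared error on the unit ball of $H^s(\Omega)$, for noise of $\|\cdot\|_\omega$-norm at most $\delta$. Its supremum over all $(\rho,\omega)$ with $D(\rho,\omega)\le D_0$ has the exact order
$$\delta^2+D_0^{\min\{1,\theta_*\}}.$$
For the upper bound, apply Theorem 6 to the error of any function in the ball that fits the data within $\delta$. For the lower bound, use constant functions together with the mollified examples of Proposition 7 if $\theta_*<1$, and with the mollified two-point example above if $\theta_*\ge1$.

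The term $\tau\|h\|_\omega^2$ in Theorem 6 cannot be dropped when $\theta=1$ and $s<d$. Following the idea of [6, Theorem 4.2], take $h=1+\varepsilon^\alpha\prod_kw(x_k/\varepsilon)$ and the box $[-\varepsilon,\varepsilon]^d$. Then $\int h^2\,\mathrm d(\nu-\mu)=4\varepsilon^\alpha$, whereas $D(\mu,\nu)\asymp\varepsilon^{d/2}$.

## 4 Two Variants of the Problem

### Densities Bounded Above and Below

For densities bounded away from zero and $s\ge d$, the bootstrapping argument of [1, Corollary 10 and Lemma 11] gives (2) with exponent $s/d$. If the density is also bounded above, the optimal exponent is larger by the factor $4/3$. The upper bound below combines a known sampling inequality with the bump function argument used on spheres in [10].

**Theorem 11** *Let $s>d/2$, and let $\rho$ be a density with $0<\rho_{\min}\le\rho\le\rho_{\max}<\infty$. Then (2) holds for all $\omega$ and $h$, with a constant that may depend on $\rho$, if and only if $\theta\le4s/(3d)$.*

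**PROOF.** We use the following case of the sampling inequality in [8]. If $r$ is small enough and every point of $\Omega$ is within distance $r$ of the finite set $Y\subset\Omega$, then
$$\|h\|^2_{L_2(\Omega)}\le C\Big(r^d\sum_{y\in Y}h(y)^2+r^{2s}\|h\|^2_{H^s(\Omega)}\Big).\tag{17}$$

We may assume that $D=D(\rho,\omega)$ is small, since otherwise (2) is trivial. Divide $\Omega$ into cubes of side $r$. Each contains the support of a bump $0\le v\le1$ with $\int v\asymp r^d$ and $\|v\|_{\rm mix}\lesssim r^{-d/2}$. By (4), the proportion of sampling points in each cube is at least $c\rho_{\min}r^d-Cr^{-d/2}D$. For a suitable $r\asymp D^{2/(3d)}$ this is $\gtrsim r^d$.

In each cube select a sampling point where $|h|$ is smallest. The resulting set $Y$ satisfies $r^d\sum_{y\in Y}h(y)^2\lesssim\|h\|_\omega^2$. Now (17) and $\rho\le\rho_{\max}$ give (2) with $\theta=4s/(3d)$.

For the converse, fix an integer $m\ge\rho_{\max}/\rho_{\min}$, and let $Q=[0,r)^d$ with $(m+1)r<1$. Let $P_k$ be the average of the translations by $r,2r,\dots,mr$ in direction $k$. Put
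$$u=\prod_{k=1}^d(\mathrm{Id}-P_k)\,(\rho\mathbf 1_Q).$$
Then $u=\rho$ on $Q$, $|u|\le\rho_{\min}$ elsewhere, and $u$ has integral zero on every axis-parallel line. So $\rho'=\rho-u$ is a density that vanishes on $Q$.

The function $t\mapsto\int_{[0,t)}u$ is $O(r^d)$ and vanishes outside $[0,(m+1)r]^d$. Hence $D(\rho,\rho')\lesssim r^{3d/2}$. A large sample from $\rho'$ yields a point set $\omega$ that avoids $Q$ and has $D(\rho,\omega)\lesssim r^{3d/2}$. A bump of height $r^\alpha$ in $Q$ vanishes on $\omega$, has bounded $H^s$-norm, and satisfies $\|h\|_\rho^2\asymp r^{2s}$. Letting $r\to0$ in (2) gives $\theta\le4s/(3d)$. □

### The Star Discrepancy

The classical Koksma-Hlawka inequality uses $D^*(\mu,\nu)=\sup_{t\in\Omega}|(\mu-\nu)([0,t))|$. Since $D\le2^{d/2}D^*$, a bound in terms of $D^*$ might need less smoothness. From dimension 8 on, it does not.

**Theorem 12** *Let $d\ge4$ and $d/2<s<d-3/2$. Then there is no constant $C$ such that*
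$$\|h\|_\rho^2\le C\|h\|_\omega^2+C\,D^*(\rho,\omega)\,\|h\|^2_{H^s(\Omega)}\tag{18}$$
*for all $\rho$, $\omega$ and $h$. Consequently, for $d\ge8$ and $s>d/2$, such a constant exists if and only if $s\ge d-3/2$.*

**PROOF.** We use the coordinates and cutoffs from the proof of Proposition 7. Let $\ell=\varepsilon^{s-1/2}\le\varepsilon$, and let $v$ be smooth, odd and equal to 1 on $[1/2,1]$. Put
$$h=K(x)\Big[x_1-x_2^2-\ell\,v(x_2)\,\kappa\Big(\frac{x_1-x_2^2}\varepsilon\Big)\prod_{k\ge3}\cos\frac{\pi x_k}\varepsilon\Big].$$
The oscillating term is supported on a set of measure $O(\varepsilon)$. Its $H^r$-norm is therefore $\lesssim\ell\varepsilon^{1/2-r}$ for integers $r\ge0$, and by interpolation for $r=s$. Thus $\|h\|_{H^s}\lesssim1$.

Consider the disjoint boxes
$$[a^2-\ell,a^2+\ell]\times[-a,a]\times\prod_{k\ge3}[(2m_k-1)\varepsilon,2m_k\varepsilon],$$
where $a\in[1/2,1]$, $a^2\in3\ell\mathbb Z$, and the $m_k$ are integers with $1\le m_k\le1/\varepsilon$. Their number is $n\asymp\ell^{-1}\varepsilon^{2-d}$, and $h=\ell(\sigma_1-\sigma_2\cdots\sigma_d)$ at their vertices. The vertex measures satisfy
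$$\int h^2\,\mathrm d\nu=0,\qquad\int h^2\,\mathrm d\mu=4\ell^2,\qquad D^*(\mu,\nu)\le1/n .$$

Convolve both measures with the same narrow mollifier, which does not increase $D^*$. Let $\rho$ be the mollification of $\mu$, and sample $\omega$ from the mollification of $\nu$. In (18), let the sample size tend to infinity, using the Glivenko-Cantelli theorem, and then let the width of the mollifier tend to zero. We obtain $\ell^2\lesssim1/n$, that is, $\varepsilon^{s+3/2-d}\lesssim1$. This fails as $\varepsilon\to0$.

The last assertion now follows from Corollary 9. □

## 5 Outlook

The lower bounds concern the worst point sets of a given discrepancy. Particular designs can do much better, as is known for independent uniform points [9]. We have also made no attempt to control how the constants depend on $d$.

For $\alpha\in\{1,2\}$ and $\theta_*\le1$, Proposition 7 shows that $D^{\theta_*}$ must be enlarged at least to $(D\log^{1/4}(1/D))^{\theta_*}$ for small $D$. Theorem 6 gives every exponent below $\theta_*$, but does not decide whether this power of the logarithm suffices.

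For the star discrepancy, Theorem 12 and Corollary 9 leave a gap when $d\le7$. The one-box examples do not obstruct (18), because their star discrepancy is of order 1. It is therefore possible that, for $s>d/2$, the condition $s\ge d-3/2$ is the only restriction in those dimensions too.
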